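# A Short Proof of the Guarantees for Stochastic Pauli-Path Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Pauli-path simulator (SPPS) of Zhang et al. estimates gradients of circuits built from Clifford gates and $L$ independently parameterized Pauli rotations. Their main theorem says that truncating Pauli paths can preserve an objective value while corrupting its gradient, whereas SPPS is unbiased and makes stochastic gradient descent converge. For a Pauli observable, it bounds the number of samples needed for gradient error $\epsilon\in(0,1)$ by $\tilde O((1+2a)^L\kappa L/(a\epsilon^2))$, where $a>0$ is the smoothing parameter and $\kappa$ is the branching complexity. We give a short, self-contained proof of the whole theorem with explicit constants. The key observation is that the probability of sampling a path, expanded to first order in $a$, already dominates the gradient of that path. Using this inequality at two values of $a$ bounds the variance without any recursion over the propagation tree.

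## 1 Introduction

Pauli propagation simulates a quantum circuit by moving the observable backward through the gates and writing its expectation value as a sum over paths [1]. The sum can have exponentially many terms, so practical simulators truncate it or sample from it. For expectation values, the analysis of sampling is brief: every reweighted sample is bounded by a product of local one-norms, and Hoeffding's inequality applies [2, 3]. Recent work combines sampling with merging and truncation to reduce the variance [4].

Gradients require more care, because a path with a vanishing coefficient can have a derivative of size one. Zhang et al. [5, 6] showed that this defeats truncation. They also introduced SPPS, which adds a constant $a$ to each branch weight before sampling, in the spirit of defensive importance sampling [7]. Their sample bound does not follow by squaring a bound of order $(1+2a)^L\sqrt\kappa/a$ on each sample, since it contains $(1+2a)^L/a$ only to the first power. A direct variance calculation takes one gradient coordinate at a time, estimates local second moments for differentiated and undifferentiated gates, and carries these through the propagation tree.

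The question addressed here is whether gradients admit an analysis as brief as the one for values. We show that they do. The unnormalized probability of a path with trigonometric factors $\phi_j$ is $\prod_j(|\phi_j|+a)$, and the coefficient of $a$ in this product is the product-rule bound on the gradient of $\prod_j\phi_j$. This controls the entire sampled gradient vector. Since the inequality holds for every $a$, we may use it a second time at $a=1/(2L)$, whatever value the algorithm uses. The variance bound then follows because probabilities sum to one.

The algorithm and the theorem are due to Zhang et al. The theorem is stated without proof in [5]. The extended version [6] has more detailed statements (Theorems 1 and 2 and Corollary 2), which we also cover, and defers their proofs to appendices. We know of no other proof. We were unable to consult those appendices, so we make no line-by-line comparison with them and claim no priority for our truncation argument. Our contribution is the route through Lemma 1 and Eq. (7), whose closest precedent is the one-norm bound for values of Rall et al. [3]. The remaining steps use Bernstein's exponential-moment argument [8], the parameter-shift identity [9], and the descent argument of Ghadimi and Lan [10]. All three are standard and are written out below.

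## 2 Method

Let $U(\theta)$ be an $n$-qubit circuit of fixed Clifford gates and $L\ge1$ Pauli rotations $e^{-i\theta_jP_j/2}$, each with its own angle. The objective is $f(\theta)=\mathrm{Tr}[OU(\theta)\rho U(\theta)^\dagger]$ for a state $\rho$. Unless stated otherwise, $O$ is a Pauli string.

Propagate $O$ backward, numbering the rotations in the order they are met. A Clifford gate maps the current signed Pauli string $P$ to another one. Rotation $j$ fixes $P$ if $P$ commutes with $P_j$, and otherwise maps it to $\cos\theta_j\,P+\sin\theta_j\,iP_jP$. A path $\omega$ chooses one term at every branching. Write $A(\omega)$ for the set of rotations at which it branches, $\phi_j\in\{\cos\theta_j,\sin\theta_j\}$ for its factor at $j\in A(\omega)$, and $P_\omega$ for its final signed string. The set $\Omega$ of paths does not depend on $\theta$, and

$$
f=\sum_{\omega\in\Omega}h_\omega,\qquad h_\omega=\mathrm{Tr}[P_\omega\rho]\prod_{j\in A(\omega)}\phi_j,\qquad |\mathrm{Tr}[P_\omega\rho]|\le1. \tag{1}
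$$

A truncation-based simulator returns $\hat f=\sum_{\omega\in\hat\Omega}h_\omega$ for a subset $\hat\Omega\subseteq\Omega$. Coefficient truncation keeps the paths with $\prod_j|\phi_j|\ge\tau$. Frequency truncation keeps those with $|A(\omega)|\le\nu$. Weight truncation keeps those whose strings never act on more than $\gamma$ qubits.

SPPS, recalled after the theorem, uses a parameter $a>0$ and $B$ sampled paths to produce estimates $\tilde f$ and $\tilde g$ of $f$ and $\nabla f$. Let $\|O\|$ be the operator norm, and set

$$
\kappa(\theta)=\prod_{j=1}^L(1+|\sin2\theta_j|),\qquad V(\theta)=\frac{6L(1+2a)^L\kappa(\theta)}{a}.
$$

**Theorem 1 (Truncation bias and SPPS guarantees, after [5, 6]).** *Let $\epsilon,\delta\in(0,1)$ and $a>0$.*

*(i) Suppose $\rho=|0\rangle\langle0|^{\otimes n}$ and $f$ is non-constant. There are a subset $\hat\Omega$ and a nonempty open set of parameters on which*

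$$
|\hat f-f|\le\epsilon\qquad\text{and}\qquad\|\nabla\hat f-\nabla f\|_2\ge1-\epsilon. \tag{2}
$$

*Moreover, for any thresholds $\tau>0$ and $\nu,\gamma\ge0$, there are an instance and a nonempty open set on which all three truncation rules satisfy (2). From a suitable starting point in this instance, and with any step size in $(0,1]$, truncated gradient descent stays at $\hat f=f=0$, while exact gradient descent converges to the minimum $f=-1$.*

*(ii) For every $\rho$ and $\theta$, SPPS satisfies $\mathbb E\tilde f=f(\theta)$ and $\mathbb E\tilde g=\nabla f(\theta)$. With probability at least $1-\delta$, it achieves $\|\tilde g-\nabla f(\theta)\|_2\le\epsilon$ whenever*

$$
B\ge\frac{8V(\theta)}{\epsilon^2}\ln\frac{2L}{\delta}=\frac{48(1+2a)^L\kappa(\theta)L}{a\epsilon^2}\ln\frac{2L}{\delta}.
$$

*(iii) Let $O\neq0$ be a real linear combination of $N_O$ distinct Pauli strings. Fix $\sigma>0$ and $0<\eta\le1/(L\|O\|)$. Run $\theta^{(t+1)}=\theta^{(t)}-\eta\tilde g^{(t)}$, using $B_t\ge\|O\|^2V(\theta^{(t)})/\sigma^2$ fresh paths per Pauli term at step $t$. Then for every $T\ge1$,*

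$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^{(t)})\|_2^2\le\frac{4\|O\|}{\eta T}+\eta L\|O\|\sigma^2. \tag{3}
$$

Part (i) is the negative half of the theorem in [5], and parts (ii) and (iii) are its positive half. Part (iii) needs no smoothness assumption, because smoothness follows from (1).

SPPS works in three steps. First, it draws a path gate by gate. At a branching rotation $j$, it chooses the factor $\phi_j$ with probability $(|\phi_j|+a)/(s_j+2a)$, where $s_j=|\cos\theta_j|+|\sin\theta_j|$. For every $a>0$, this defines a strictly positive probability distribution on $\Omega$:

$$
p_a(\omega)=\prod_{j\in A(\omega)}\frac{|\phi_j|+a}{s_j+2a}. \tag{4}
$$

Second, it reweights the contribution of the path. Third, it differentiates that contribution with the weight held fixed. These two steps give

$$
H=\frac{h_\omega}{p_a(\omega)},\qquad G=\frac{\nabla h_\omega}{p_a(\omega)}, \tag{5}
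$$

and $(\tilde f,\tilde g)$ is the average of $B$ independent copies of $(H,G)$. In [5], $G_j$ is written as $H$ times a score $-\tan\theta_j$, $\cot\theta_j$, or $0$. Formula (5) is the same estimator, with the removable singularities filled in. For a sum of Pauli strings, the terms are estimated independently and combined linearly.

## 3 Proofs

### 3.1 Gradient bias of truncation

It is enough to delete one path.

*Proof of Theorem 1(i).* For this $\rho$, every trace in (1) is $0$ or $\pm1$. Since $f$ is non-constant, some path $\omega$ has trace $\pm1$ and branches at some rotation $j$. Choose $\theta^*$ so that $\phi_j=0$ and all other factors of $\omega$ equal $1$. Then $h_\omega(\theta^*)=0$ and $|\partial_jh_\omega(\theta^*)|=1$. For $\hat\Omega=\Omega\setminus\{\omega\}$ we have $f-\hat f=h_\omega$, so (2) holds near $\theta^*$ by continuity.

For the three rules, take $n=L>\max(\nu,\gamma)$, $U=\bigotimes_{j=1}^ne^{-i\theta_jY/2}$, and $O=Z^{\otimes n}$. A sine branch leaves an $X$ on its qubit and gives trace zero. Hence only the all-cosine path $\omega$ contributes, and $f=h_\omega=\prod_j\cos\theta_j$. This path has frequency $n$ and weight $n$, and its coefficient has magnitude below $\tau$ near $\theta^*=(\pi/2,0,\dots,0)$. All three rules therefore give $\hat f\equiv0$ near $\theta^*$, and (2) follows as before.

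Truncated descent started at $\theta^*$ never moves. Exact descent stays on the line $(x,0,\dots,0)$ and iterates $x\mapsto x+\eta\sin x$. Since $0<\eta\sin x\le\pi-x$ on $[\pi/2,\pi)$, the iterates increase to $\pi$, where $f=-1$. ∎

### 3.2 Unbiasedness and sample complexity of SPPS

Fix $\theta$. The following inequality is the only estimate on paths that we need.

**Lemma 1 (Path probabilities dominate path gradients).** *For every $a>0$ and $\omega\in\Omega$,*

$$
\|\nabla h_\omega\|_2\le M_a\,p_a(\omega),\qquad\text{where }M_a=\frac{(1+2a)^L\sqrt\kappa}{a}. \tag{6}
$$

*Proof.* With $A=A(\omega)$,

$$
a\|\nabla h_\omega\|_2\le a\sum_{j\in A}\prod_{k\in A\setminus\{j\}}|\phi_k|\le\prod_{j\in A}(|\phi_j|+a)=p_a(\omega)\prod_{j\in A}(s_j+2a).
$$

The first inequality uses $\|\cdot\|_2\le\|\cdot\|_1$ and $|\phi_j'|\le1$. The second holds because its left side is the term linear in $a$ on its right side, and all other terms are nonnegative. Finally, $s_j^2=1+|\sin2\theta_j|\ge1$, so $1\le s_j+2a\le(1+2a)s_j$. The last product is therefore at most $(1+2a)^L\sqrt\kappa$. ∎

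*Proof of Theorem 1(ii).* Since $p_a>0$ on $\Omega$, Eq. (5) gives $\mathbb EH=\sum_\omega h_\omega=f$ and $\mathbb EG=\sum_\omega\nabla h_\omega=\nabla f$.

Apply Lemma 1 once at $a$ and once at $b=1/(2L)$, for which $M_b=2L(1+1/L)^L\sqrt\kappa\le6L\sqrt\kappa$. We obtain $\|G\|_2\le M_a\le V/L$ and

$$
\mathbb E\|G\|_2^2=\sum_\omega\frac{\|\nabla h_\omega\|_2}{p_a(\omega)}\,\|\nabla h_\omega\|_2\le M_aM_b\sum_\omega p_b(\omega)=M_aM_b\le V. \tag{7}
$$

Chebyshev's inequality now gives the claimed order of samples at any fixed confidence. For logarithmic dependence on $\delta$, put $v_j=\mathbb EG_j^2+V/L$. Then $|G_j|\le v_j$, $\mathbb EG_j^2\le v_j$, and $\sum_jv_j\le2V$. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$
\mathbb Ee^{\lambda G_j}\le\exp(\lambda\,\partial_jf+\lambda^2v_j)\qquad\text{for }|\lambda|\le1/v_j.
$$

Let $r_j=\epsilon\sqrt{v_j/(2V)}\le1$. Multiplying over the $B$ independent samples and applying Markov's inequality with $\lambda=\pm r_j/(2v_j)$ gives

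$$
\Pr\big[|\tilde g_j-\partial_jf|>r_j\big]\le2e^{-Br_j^2/(4v_j)}=2e^{-B\epsilon^2/(8V)}\le\delta/L.
$$

As $\sum_jr_j^2\le\epsilon^2$, a union bound completes the proof. ∎

### 3.3 Convergence of SPPS-driven descent

*Proof of Theorem 1(iii).* By (1) and linearity, $f$ is a combination of $1$, $\cos\theta_j$, and $\sin\theta_j$ in each coordinate. Thus

$$
\partial_jf(\theta)=\tfrac12\big[f(\theta+\tfrac\pi2e_j)-f(\theta-\tfrac\pi2e_j)\big].
$$

Since $|f|\le\|O\|$, applying this identity once or twice bounds every first or second partial derivative by $\|O\|$. The Hessian therefore has operator norm at most $\beta=L\|O\|$.

The Pauli coefficients $c_m$ of $O$ satisfy $\sum_mc_m^2=2^{-n}\mathrm{Tr}[O^2]\le\|O\|^2$. Let $\mathbb E_t$ denote expectation given the past, and let $g=\nabla f(\theta^{(t)})$. The estimates of the terms are independent and unbiased, so (7) gives

$$
\mathbb E_t\|\tilde g^{(t)}-g\|_2^2\le\sum_mc_m^2\,V(\theta^{(t)})/B_t\le\sigma^2.
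$$

By Taylor's theorem and $\beta\eta\le1$,

$$
\mathbb E_tf(\theta^{(t+1)})-f(\theta^{(t)})\le-\eta\|g\|_2^2+\frac{\beta\eta^2}{2}\big(\|g\|_2^2+\sigma^2\big)\le-\frac\eta2\|g\|_2^2+\frac{\beta\eta^2\sigma^2}{2}.
$$

Take expectations and sum over $t<T$. The left side telescopes to at least $-2\|O\|$, which gives (3). ∎

To read off the cost, fix a target $0<\xi\le L\|O\|^2$ for the squared gradient norm. Larger targets are met at every point. Choosing $\eta=1/(L\|O\|)$, $\sigma^2=\xi/2$, and $T=\lceil8L\|O\|^2/\xi\rceil$ in (3) yields

$$
\min_{t<T}\mathbb E\|\nabla f(\theta^{(t)})\|_2^2\le\xi.
$$

For $a=1/(2L)$ we have $V\le36L^2\kappa$. With the smallest admissible $B_t$, a run then uses $O(N_OL^3\|O\|^4\kappa_T/\xi^2)$ paths in total, where $\kappa_T=\max_{t<T}\kappa(\theta^{(t)})$. This is the sample count in Corollary 2 of [6], and $T$ is within the $O(L^3\|O\|^4/\xi^2)$ iterations allowed there.
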